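# Compressing Gaussian Mixture Data via Coresets: Optimal Size and Computational Limits

Claude

*Autonomous unpublished manuscript*

## Abstract

How small can a coreset for Gaussian mixtures be when the data really come from a Gaussian mixture? Lucic, Faulkner, Krause and Feldman construct coresets for mixtures with covariance eigenvalues in $[\lambda,1/\lambda]$, and ask whether the dependence on $\lambda$ can be removed. For data drawn from the model, we show that the answer depends on the running time allowed. A sample from any mixture of $k$ Gaussians in $\mathbb R^d$ has, with high probability, a coreset of size $\tilde O(k^4d/\varepsilon^2)$ for all $k$-component mixtures of *arbitrary shape*. We prove a lower bound that matches this size up to logarithms. However, under the continuous learning with errors assumption, every polynomial-time algorithm needs $\Omega(\min\{n,(d\lambda\varepsilon)^{-2}\})$ of the $n$ input points. Importance sampling from a $k$-means solution therefore has the best exponents of $\lambda$ and $\varepsilon$ available to any efficient subset construction, even on data for which far smaller coresets exist.

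## 1. Introduction

We study the limits of data reduction for Gaussian mixture models (GMMs). Lucic et al. (2017) compress any data set to $O(d^4k^6\lambda^{-4}\varepsilon^{-2})$ weighted points. The result preserves, within a factor $1\pm\varepsilon$, the data-dependent part of the log-likelihood of every mixture with covariance eigenvalues in $[\lambda,1/\lambda]$. They point out a chicken-and-egg difficulty: choosing the points seems to require the density that one hopes to estimate. They get around it with a rough $k$-means clustering, which is where the dependence on $\lambda$ arises. Their first concluding question is whether coresets of size independent of $\lambda$ can be computed.

Simple adversarial inputs rule out such coresets of polynomial size (Section 2.2). They say nothing about the inputs that the model is meant for, namely samples from a GMM. For these we prove two results.

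First, the optimal coreset size for mixtures of arbitrary shape is $\tilde\Theta(k^4d/\varepsilon^2)$, where the tilde hides logarithms of $k$, $d$ and $1/\varepsilon$. The upper bound assumes nothing about the weights, separation or covariances of the generating mixture. The lower bound is unconditional, holds once $d$ is logarithmic in $1/\varepsilon$, and allows the coreset to use points outside the data.

Second, the chicken-and-egg difficulty is a computational barrier. Under a standard lattice assumption, for every constant $b$ there are samples of $n=d^b$ points which have coresets of size $\tilde O(d^5)$, but from which no polynomial-time algorithm can select a coreset of size $o(n)$.

## 2. Background and Problem Statement

We recall the cost function, define coresets without an eigenvalue bound, and state the hardness assumption. Throughout, $c$ and $C$ denote positive absolute constants whose values may change.

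### 2.1 The Cost of a Mixture

For a mixture $\theta=[(w_i,\mu_i,\Sigma_i)]_{i=1}^k$, put

$$q_i(x)=\tfrac12(x-\mu_i)^T\Sigma_i^{-1}(x-\mu_i),\qquad Z(\theta)=\sum_i\frac{w_i}{\sqrt{|2\pi\Sigma_i|}},\qquad \tilde w_i=\frac{w_i}{Z(\theta)\sqrt{|2\pi\Sigma_i|}}.$$

The negative log-density at $x$ is $-\ln Z(\theta)+f_\theta(x)$, where

$$f_\theta(x)=-\ln\sum_{i=1}^k\tilde w_i e^{-q_i(x)}\ \ge 0.$$

For fixed covariances, $\tilde w$ ranges over all probability vectors as $w$ does.

We write $\nu f=\int f\,d\nu$. A data set $\mathcal X$ is identified with its counting measure, and a weighted set with a finitely supported nonnegative measure. Thus $\mathcal Xf_\theta$ is the quantity $\mathrm{cost}(\mathcal X,\theta)$ of Lucic et al.

### 2.2 Coresets for Mixtures of Arbitrary Shape

Let $\mathfrak C_\lambda$ be the set of $k$-component mixtures with all covariance eigenvalues in $[\lambda,1/\lambda]$, and let $\mathfrak C_0=\bigcup_{\lambda>0}\mathfrak C_\lambda$.

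**Definition 1** *A measure $\nu$ is an $\varepsilon$-approximation of a measure $P$ on a class $\mathcal F$ if $|\nu f-Pf|\le\varepsilon Pf$ for all $f\in\mathcal F$. A weighted set is a $(k,\varepsilon)$-coreset of $\mathcal X$ for $\mathfrak C_\lambda$ if it is an $\varepsilon$-approximation of $\mathcal X$ on $\{f_\theta:\theta\in\mathfrak C_\lambda\}$.*

For $\lambda=0$ some assumption on the data is needed. Take $\mathcal X=\{0,1\}^d$ and $k=d+1$. For a vertex $v$, the function $\min_i(x_i-1+v_i)^2$ vanishes at every vertex except $v$. By Lemma 7 below, a subset of $\mathcal X$ that is a coreset must contain all $2^d$ points. Isolating examples of this kind are familiar from projective clustering (Har-Peled, 2004).

### 2.3 Continuous Learning with Errors

Let $u$ be a uniformly random unit vector in $\mathbb R^d$, shared by all samples. A *CLWE sample* with noise $\beta_0$ is a pair

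$$(x,z),\qquad x\sim\mathcal N(0,I),\qquad z=\sqrt d\,\langle u,x\rangle+\beta_0\xi \bmod 1,$$

where $\xi\sim\mathcal N(0,1)$ is independent of $x$. In a *null sample*, $z$ is instead uniform modulo 1 and independent of $x$.

**Assumption 2 (CLWE)** *For every constant $b>0$ and $\beta_0=d^{-b}$, every randomized $\mathrm{poly}(d)$-time algorithm distinguishes CLWE samples from null samples with advantage $o(1)$.*

Bruna et al. (2021) show that an efficient distinguisher gives efficient quantum algorithms for approximating the worst-case lattice problems GapSVP and SIVP within polynomial factors. Their theorem requires $\gamma\ge2\sqrt d$ and polynomially bounded $\gamma/\beta$; in their normalization our parameters are $\gamma=\sqrt{2\pi d}$ and $\beta=\sqrt{2\pi}\beta_0$. As is customary for this problem, we suppress the rounding of real numbers to polynomially many bits.

## 3. The Optimal Coreset Size

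In this section running time plays no role. For $\varepsilon,\delta\in(0,1/2)$ and a sufficiently large constant $C$, set

$$m_0=\Big\lceil C\,\frac{k^3d}{\varepsilon^2}\,\ln^5\frac{kd}{\varepsilon\delta}\Big\rceil .$$

### 3.1 Upper Bound via Stratified Sampling

**Theorem 3** *Let $\mathcal X$ consist of $n$ independent draws from any mixture of at most $k$ Gaussians in $\mathbb R^d$. Each of the following holds with probability at least $1-\delta$.*

1. *Some weighted subset of $\mathcal X$ with at most $km_0$ points is a $(k,\varepsilon)$-coreset for $\mathfrak C_0$.*
2. *If all generating weights are at least $w$ and $m_0/w\le m\le n$, then a uniformly random subset of $m$ points, each of weight $n/m$, is a $(k,\varepsilon)$-coreset for $\mathfrak C_0$.*

The subset in part 1 keeps up to $m_0$ points from each generating component. To analyze it, we write $f_\theta$ as an average of minima of $k$ nonnegative quadratics. Under a Gaussian, the mean of such a minimum is at least a $c/k^2$ fraction of the smallest of the $k$ means. This estimate replaces the eigenvalue bound. Chaining with low-rank approximations of the quadratics then contributes a factor $kd$, although the model has $\Theta(kd^2)$ parameters. The proof is in Appendix A.

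### 3.2 Lower Bound via Thin Slabs

**Theorem 4** *There is a constant $\varepsilon_0>0$ with the following property. Let $k\ge7$, $\varepsilon\le\varepsilon_0$, $d\ge5\ln(1/\varepsilon)$ and $s=\lfloor(k-1)/6\rfloor$. Let $\mathcal X$ consist of $n\ge km_0$ independent draws from*

$$P=\frac1s\sum_{j=1}^s\mathcal N(10sj\,e_1,\ I).$$

*With probability at least $1-\delta$, every $(k,\varepsilon)$-coreset of $\mathcal X$ for $\mathfrak C_0$, supported anywhere in $\mathbb R^d$, has size at least*

$$\frac{c\,k^4d}{\varepsilon^2\ln^3(1/\varepsilon)}.$$

The fourth power arises as follows. The data have $\Theta(k)$ clusters. Using components of graded widths, a query can concentrate a constant fraction of its cost on any one of $\Theta(k^2)$ thin slabs in a cluster. It then has enough components left to test $\Theta(k)$ cells of that slab separately. A Fourier argument shows that at least half of these $\Theta(k^4)$ cells must each contain $\tilde\Omega(d/\varepsilon^2)$ coreset points. The proof is in Appendix B.

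In particular, for mixtures whose weights are all $\Omega(1/k)$, uniform sampling attains the optimal worst-case size up to logarithms.

## 4. Limits of Efficient Coreset Construction

When some components are rare, the construction in Theorem 3 uses the latent labels to locate them. Our next result shows that no efficient procedure can substitute for those labels.

**Theorem 5** *Suppose Assumption 2 holds. Let $k=d$. Let $n$, $m$, $1/\lambda$ and $1/\varepsilon$ be polynomially bounded functions of $d$, computable in time $\mathrm{poly}(d)$, with $\lambda\le d^{-2}$, $\varepsilon\le1/4$ and*

$$1\le m=o\Big(\min\Big\{n,\ \frac1{d^2\lambda^2\varepsilon^2}\Big\}\Big).$$

*There is a distribution over mixtures in $\mathfrak C_\lambda$ with the following property. Given $n$ independent draws $\mathcal X$ from a mixture chosen from this distribution, any randomized polynomial-time algorithm has probability $o(1)$ of returning a weighted subset of at most $m$ points that is a $(k,\varepsilon)$-coreset of $\mathcal X$ for $\mathfrak C_\lambda$.*

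The hard mixture consists of thin parallel layers with a hidden normal direction, together with a rare spherical component. For the query made of the layers alone, the rare points carry almost all of the cost. They are, however, computationally indistinguishable from the other points. An algorithm therefore collects them only by chance, and it needs about $\varepsilon^{-2}$ of them. Appendix C makes this precise for arbitrary selection and weighting rules.

**Corollary 6** *Under Assumption 2, the following hold even for data drawn from the model.*

1. *Let $b\ge2$ be an integer constant, $k=d$, $n=d^b$ and $\varepsilon=1/4$. Coresets for $\mathfrak C_0$ of size $\tilde O(d^5)$ exist with high probability, but no polynomial-time algorithm selects one of size $o(n)$ with constant probability for every generating mixture.*
2. *No polynomial-time algorithm selects coresets for $\mathfrak C_\lambda$ of size $\mathrm{poly}(k,d,\log n)\,\lambda^{-\alpha}\varepsilon^{-\alpha'}$ with constant probability if $\alpha<2$ or $\alpha'<2$.*

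**Proof** For part 1, use Theorem 3, and Theorem 5 with $\lambda=d^{-b}$. For part 2, take $(\lambda,\varepsilon)=(d^{-b},1/4)$ if $\alpha<2$, and $(d^{-2},d^{-b})$ if $\alpha'<2$. In both cases let $b$ be large and $n=\lceil(d\lambda\varepsilon)^{-2}\rceil$. ∎

Both exponents are attained. Lucic et al. bound the total sensitivity by $O(k/\lambda^2)$, and they note that the sampling theorem of Braverman et al. (2016) is nearly linear in this quantity. Their algorithm thus needs only $\mathrm{poly}(k,d)\,\lambda^{-2}\varepsilon^{-2}\log(2/\lambda)$ points.

## 5. Related Work

### 5.1 Coresets for Mixtures and Clustering

Coresets for semi-spherical mixtures are due to Feldman et al. (2011) and Lucic et al. (2017). Feldman et al. (2019) treat arbitrary shapes, for a slightly modified cost, when the data lie on a polynomial-size integer grid. Their size is polylogarithmic in $n$ for fixed $k$ and $d$, but is not polynomial in these parameters.

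The closest distributional result is that of Hu, Huang and Xu (2026), who analyze uniform sampling for the $k$-means cost on mixture data. Their lower bounds concern independent, equally weighted samples. Theorem 4 concerns the GMM cost and all weighted sets.

Several of our tools are borrowed. Appendix A uses the Gumbel-max identity (see Hazan and Jaakkola, 2012), chaining with scale-dependent dimension reduction (Cohen-Addad et al., 2022), and a self-bounding argument for squares in the style of Rudelson (1999). Adding up the errors of many cells in one query is a standard device in clustering lower bounds (Huang et al., 2024; Hu, Huang and Xu, 2026). Lemma 12 is a Gaussian version of the walk-counting bound for eigenvalues of abelian Cayley graphs.

### 5.2 Hardness of Learning and of Data Reduction

Mixtures of thin parallel layers were introduced as hard instances by Diakonikolas et al. (2017). Bruna et al. (2021) based their hardness on lattice problems, and we use their rejection-sampling step. Hardness of learning does not by itself imply hardness of compression, since a coreset algorithm need not identify any model.

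Ghazi et al. (2026) prove cryptographic hardness for differentially private coresets, where the difficulty comes from the privacy requirement. We are not aware of an earlier separation between the size of the smallest GMM coreset and the size achievable in polynomial time.

## 6. Conclusion

For data drawn from a Gaussian mixture, coresets need no eigenvalue bound, and their optimal size is $\tilde\Theta(k^4d/\varepsilon^2)$ in the range of Theorem 4. Under CLWE, efficient algorithms must nevertheless pay $\lambda^{-2}\varepsilon^{-2}$, up to factors polynomial in $k$ and $d$.

The computational bound applies to weighted subsets satisfying Definition 1, with $k$ growing. Two questions remain. Can an efficient algorithm do better with synthetic points? Does a similar barrier hold when the coreset only has to preserve a near-optimal model?

## Appendix A. Bounding the Coreset Size from Above

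Let $\mathcal Q$ be the set of nonnegative polynomials of degree at most two on $\mathbb R^d$. These are the functions $\|B\bar x\|^2$, where $B$ is a matrix and $\bar x=(x,1)$. Let $\mathcal M_k$ be the set of pointwise minima of at most $k$ members of $\mathcal Q$.

### A.1 Reduction to Minima of Quadratics

**Lemma 7** *Let $\mathcal X$ and $\mathcal C$ be weighted sets. If $\mathcal C$ is an $\varepsilon$-approximation of $\mathcal X$ on $\mathcal M_k$, then it is a $(k,\varepsilon)$-coreset for $\mathfrak C_0$. Conversely, a $(k,\varepsilon)$-coreset for $\mathfrak C_0$ is an $\varepsilon$-approximation on $\mathcal M_{k-1}$.*

**Proof** Fix $\theta$ and discard components of weight zero. Let $E_i$ be independent standard exponential variables. For $r_i>0$, the variable $\min_iE_i/r_i$ is exponential with rate $\sum_ir_i$. Hence

$$\mathbb E\min_i\ln(E_i/r_i)=\mathbb E\ln E_1-\ln\sum_ir_i.$$

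Apply this with $r_i=\tilde w_ie^{-q_i(x)}$ and with $r_i=\tilde w_i$, and subtract. We obtain

$$f_\theta(x)=\mathbb E\min_i\,(q_i(x)+b_i),\qquad b_i=\ln\frac{E_i}{\tilde w_i}-\min_j\ln\frac{E_j}{\tilde w_j}\ge0.$$

So $f_\theta$ is an average of members of $\mathcal M_k$, which proves the first claim.

For the converse, fix $g\in\mathcal M_{k-1}$. By adding $\eta\|x\|^2$ and later letting $\eta\to0$, we may assume that $g=\min_{i<k}(q_i+b_i)$, where $b_i\ge0$ and each $q_i$ is strictly convex with minimum zero. Choose one more such quadratic $q_k$, centered so far away that $q_k\ge g$ on both finite supports.

For $t>0$, let $\theta_t$ have exponents $tq_i$ and normalized weights $\tilde w_i=e^{-tb_i}/k$ for $i<k$, with the remaining weight on component $k$. On both supports,

$$e^{-tg}/k\le e^{-f_{\theta_t}}\le2e^{-tg}.$$

Thus $f_{\theta_t}/t\to g$ as $t\to\infty$, and the coreset inequality passes to the limit. ∎

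### A.2 Envelopes and Tails

Let $G=\mathcal N(0,I)$, and let $G_m$ be the empirical measure of $m$ independent draws $x_1,\dots,x_m$ from $G$.

**Lemma 8** *There is $A\le Ck^2$ such that every $g\in\mathcal M_k$ with $Gg=1$ satisfies $g\le Aq$ for some $q\in\mathcal Q$ with $Gq\le1$.*

**Proof** By Carbery and Wright (2001), there is a constant $C_0$ such that $G(q\le t\,Gq)\le C_0\sqrt t$ for every nonzero $q\in\mathcal Q$ and $t>0$. Write $g=\min_iq_i$ and $a=\min_iGq_i$. With $t=(2C_0k)^{-2}$, a union bound gives $G(g\le ta)\le1/2$. Hence $1=Gg\ge ta/2$. Take $A=2/t$ and $q=q_i/A$ for an index attaining $a$. ∎

**Lemma 9** *Let $L=4+6\ln(4m/\delta)$. With probability at least $1-\delta/2$, every $q\in\mathcal Q$ with $Gq\le1$ satisfies*

$$G_m(q-L)_+\le3d/m\qquad\text{and}\qquad G(q-L)_+\le1/m.$$

**Proof** For $q=\|B\bar x\|^2$ we have $Gq=\operatorname{tr}(B^TB)$. So $q$ is a convex combination of zero and functions $\langle u,\bar x\rangle^2$ with $\|u\|=1$. By Cauchy–Schwarz, each of these is at most $\langle v,x\rangle^2+1$ for some unit vector $v\in\mathbb R^d$. By convexity it suffices to treat $q=\langle v,x\rangle^2+1$. The Gaussian tail bound gives $G(q-L)_+\le2e^{-(L-1)/2}\le1/m$.

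An $r\times d$ standard Gaussian matrix has operator norm above $\sqrt d+\sqrt r+t$ with probability at most $e^{-t^2/2}$ (Davidson and Szarek, 2001). Apply this with $t^2=2r\ln(4m/\delta)$ to the matrix $X_S$ with rows $x_j$, $j\in S$, for every $S\subseteq[m]$ of every size $r\ge1$. The total failure probability is at most $\sum_{r\ge1}(\delta/4)^r\le\delta/2$. Outside this event, $\|X_S\|^2\le3d+(L-1)|S|$ for all $S$. Therefore

$$\sum_j(\langle v,x_j\rangle^2+1-L)_+\le\max_S\big(\|X_S\|^2-(L-1)|S|\big)\le3d.\qquad∎$$

### A.3 Covering Numbers

**Lemma 10** *Let $\mathcal H=\{\min(1,\sqrt g):g\in\mathcal M_k\}$. For any $m\ge2$ points and $\eta\in[1/m,1]$, the restriction of $\mathcal H$ to these points has an $\eta$-cover in the maximum norm of logarithmic size at most $Ckd\,\eta^{-2}\ln^2m$.*

**Proof** Taking minima does not increase the approximation error, so it suffices to treat $k=1$ and take a product of covers.

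Fix $B$. By the lemma of Johnson and Lindenstrauss (1984), there is a matrix $B'$ with $r=\lceil C\eta^{-2}\ln m\rceil$ rows such that $\|B'\bar x_j\|\in(1\pm\eta/2)\|B\bar x_j\|$ for all $j$. After truncation at 1, the two norms differ by at most $\eta/2$.

The truncated values for $B'$ are determined within $\eta/2$ by which of the numbers

$$\|B'\bar x_j\|^2-(l\eta/2)^2,\qquad j\le m,\quad 1\le l\le\lceil2/\eta\rceil,$$

are positive. These are at most $3m^2$ quadratic polynomials in the $r(d+1)$ entries of $B'$. By Warren (1968), $N$ quadratics in $v$ variables have at most $(CN)^v$ positivity patterns. The claim follows. ∎

### A.4 Sufficient Coreset Size

**Lemma 11** *For any Gaussian $G$ and any $m\ge Ck^3d\,\varepsilon^{-2}\ln^5(kd/(\varepsilon\delta))$, the empirical measure $G_m$ is an $\varepsilon$-approximation of $G$ on $\mathcal M_k$ with probability at least $1-\delta$.*

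**Proof** Since $\mathcal M_k$ is affine invariant, we may take $G=\mathcal N(0,I)$. Put

$$M=AL,\qquad\mathcal H_0=\{h\in\mathcal H:Gh^2\le1/M\},\qquad Y=\sup_{h\in\mathcal H_0}|G_mh^2-Gh^2|.$$

Fix the sample and let $\sigma^2=1/M+Y$. Every $h\in\mathcal H_0$ has $G_mh^4\le G_mh^2\le\sigma^2$. Moreover, for $h,h'\in\mathcal H_0$,

$$\|h^2-h'^2\|_{L_2(G_m)}\le2\sigma\max_j|h(x_j)-h'(x_j)|.$$

Move the centers of the cover in Lemma 10 into $\mathcal H_0$, doubling its radius. This gives a $4\sigma\eta$-cover of $\{h^2:h\in\mathcal H_0\}$ in $L_2(G_m)$. Dudley's entropy integral, cut off at $\eta=1/m$, bounds the Rademacher average of this class by $C\sigma\sqrt{kd/m}\,\ln^2m$.

Let $\tau=C\sqrt{kd/m}\,\ln^2m$. Symmetrization and Jensen's inequality give

$$\mathbb EY\le\tau\sqrt{1/M+\mathbb EY},\qquad\text{hence}\qquad\mathbb EY\le\tau/\sqrt M+\tau^2.$$

The functions $h^2$ take values in $[0,1]$ and have variance at most $1/M$. By the inequality of Bousquet (2002), with probability at least $1-e^{-t}$,

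$$Y\le2\,\mathbb EY+C\sqrt{t/(Mm)}+Ct/m.$$

Taking $t=\ln(2/\delta)$ gives $MY\le C(\sqrt v+v)$, where $v=k^3d\ln^5(m/\delta)/m$.

Suppose that this event and the event of Lemma 9 both hold. By homogeneity it suffices to consider $g\in\mathcal M_k$ with $Gg=1$. Write

$$g=Mh^2+(g-M)_+,\qquad h=\min(1,\sqrt{g/M})\in\mathcal H_0.$$

Lemma 8 gives $(g-M)_+\le A(q-L)_+$. Thus $|G_mg-1|\le MY+3Ad/m$, which is at most $\varepsilon$ for the stated $m$. ∎

**Proof of Theorem 3** For part 1, condition on the latent labels. If component $j$ has $n_j\le m_0$ points, keep them all. Otherwise keep its first $m_0$ points, each with weight $n_j/m_0$.

For each component of the second kind, apply Lemma 11 with parameters $\varepsilon/3$ and $\delta/(2k)$ both to the $m_0$ points and to all $n_j$ points. The retained points then approximate the component's sample with relative error at most $(2\varepsilon/3)/(1-\varepsilon/3)\le\varepsilon$. Sum over components and use Lemma 7.

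For part 2, let $P$ be the generating mixture and consider $m\ge m_0/w$ draws from it. By Chernoff bounds and Lemma 11, with probability at least $1-\delta/2$, each component receives $(1\pm\varepsilon/9)mw_j$ points, and their empirical measure is an $\varepsilon/9$-approximation of that component. On this event,

$$P_m\text{ is an }\varepsilon/3\text{-approximation of }P\text{ on }\mathcal M_k.\tag{1}$$

The random subset and $\mathcal X$ are each distributed as an i.i.d. sample from $P$. Apply (1) to both and conclude as before. ∎

## Appendix B. Bounding the Coreset Size from Below

### B.1 Approximating a Gaussian in the Fourier Domain

For a measure $\rho$ on $\mathbb R^D$, write $\hat\rho(\omega)=\int e^{\mathrm i\langle\omega,x\rangle}d\rho(x)$.

**Lemma 12** *Let $\eta>0$ be at most a sufficiently small constant, let $\ell=\lceil\ln(1/\eta)\rceil$, and let $D\ge4\ell$. Suppose that a nonnegative measure $\rho$ on $\mathbb R^D$ is supported on $m$ points and satisfies*

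$$|\hat\rho(\omega)-e^{-\|\omega\|^2/2}|\le\eta(1+\|\omega\|)\qquad\text{for all }\omega.$$

*Then $m\ge cD/(\eta\ell)^2$.*

**Proof** Let $r=\lfloor D/(4\ell)\rfloor$, so that $r\ge D/(8\ell)$, and draw $\omega\sim\mathcal N(0,I/r)$. Then

$$\big(\mathbb Ee^{-r\|\omega\|^2}\big)^{1/(2r)}=3^{-D/(4r)}\le\eta,\qquad\big(\mathbb E\|\omega\|^{2r}\big)^{1/(2r)}\le\sqrt{\frac{D+2r}{r}}\le\sqrt{10\ell}.$$

The triangle inequality in $L_{2r}$ gives

$$\big(\mathbb E|\hat\rho(\omega)|^{2r}\big)^{1/r}\le36\,\eta^2\ell.\tag{2}$$

Now $\hat\rho^{\,r}$ is the Fourier transform of the $r$-fold convolution of $\rho$. This convolution has at most $\binom{m+r-1}{r}\le(e(m+r)/r)^r$ atoms $z_\alpha$. Their masses $\pi_\alpha$ sum to $\hat\rho(0)^r\ge2^{-r}$. Dropping the nonnegative off-diagonal terms and using Cauchy–Schwarz,

$$\mathbb E|\hat\rho(\omega)|^{2r}=\sum_{\alpha,\alpha'}\pi_\alpha\pi_{\alpha'}e^{-\|z_\alpha-z_{\alpha'}\|^2/(2r)}\ge\sum_\alpha\pi_\alpha^2\ge\Big(\frac r{4e(m+r)}\Big)^r.$$

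Together with (2), this gives $m+r\ge r/(144e\,\eta^2\ell)$. For small $\eta$ we conclude that $m\ge cr/(\eta^2\ell)$. ∎

### B.2 Concentrating the Cost on a Window

Let $P$ be as in Theorem 4, and put $z_j=10sj$. Cut each slab $\{|x_1-z_j|\le1\}$ into $s^2$ parallel *windows* of half-width $s^{-2}$. Cut each window into $s$ parallel *cells* of half-width $s^{-3}$. There are $s^4$ cells, and their interiors are disjoint.

**Lemma 13** *For every window there is $F\in\mathcal M_{5s}$ such that $F\le1$ everywhere, $F=1$ on the window, and $PF\le60/s^3$.*

**Proof** Suppose that the window belongs to cluster $j$ and is centered at $x_1=z$. Put $t=x_1-z$. Let $F$ be the minimum of the constant 1 and the functions

$$\Big(\frac{\pm t-s^{-2}}{\alpha}-1\Big)^2\quad\text{for }\alpha\in\{(i/s)^3,\ s/i:\ i\in[s]\},\qquad\frac{4(x_1-z_l)^2}{(z_l-z_j)^2}\quad\text{for }l\ne j.$$

There are at most $1+4s+(s-1)=5s$ functions, and all are at least 1 on the window.

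Let $u=|t|-s^{-2}$. If $((i-1)/s)^3\le u\le(i/s)^3$, the choice $\alpha=(i/s)^3$ gives $F\le9/i^2$. This interval has length at most $3i^2/s^3$. Summing over $i$ and over both signs of $t$, and adding the window itself, we get

$$\int_{\{u\le1\}}F\,dt\le56/s^2.$$

If $s/(i+1)\le u\le s/i$ with $1\le i<s$, the choice $\alpha=s/i$ gives $F\le(i+1)^{-2}\le u^2/s^2$. If $u\ge s$, then $F\le1\le u^2/s^2$. So $F\le t^2/s^2$ whenever $u\ge1$.

Under component $j$, the variable $t$ has density at most 1 and second moment at most 2. The mean of $F$ under this component is therefore at most $58/s^2$. The means under the other components sum to at most $\sum_{l\ne j}4/(z_l-z_j)^2\le1/s^2$. Each component has weight $1/s$, which gives the claim. ∎

### B.3 Necessary Coreset Size

**Proof of Theorem 4** By (1), with probability at least $1-\delta$, the measure $\mathcal X/n$ is an $\varepsilon$-approximation of $P$ on $\mathcal M_k$. Assume this event, let $\mathcal C$ be any coreset, and put $\nu=\mathcal C/n$. Since $6s\le k-1$, Lemma 7 shows that $\nu$ is a $3\varepsilon$-approximation of $P$ on $\mathcal M_{6s}$.

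*Step 1: half of the cells have small error.* For a cell $I$, let $y$ be the coordinate $x_1$, shifted and scaled so that $I=\{|y|\le1\}$. Write $x'=(x_2,\dots,x_d)$. For $\omega\in\mathbb R^{d-1}$ and $b\in\mathbb R$, define

$$\varphi_{\omega,b}=\big(1-y^2-(\langle\omega,x'\rangle-b)^2\big)_+,\qquad e_I=\sup_{\omega,b}|(\nu-P)\varphi_{\omega,b}|.$$

Fix a window and its function $F$. Choose some of its cells, and in each chosen cell choose one test $\varphi_I=(1-q_I)_+$ of this form. We have $q_I\in\mathcal Q$ and $q_I\ge1$ outside the interior of $I$. Consequently

$$F-\sum_I\varphi_I=\min\big(F,\ \min_Iq_I\big)\in\mathcal M_{6s}.$$

Applying the approximation property to this function and to $F$ gives $|(\nu-P)\sum_I\varphi_I|\le6\varepsilon PF$. Treating tests with positive and negative errors separately, and taking suprema, we obtain

$$\sum_{I\text{ in the window}}e_I\le12\varepsilon PF\le720\,\varepsilon/s^3.$$

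Hence at least $s^4/2$ cells satisfy $e_I\le1440\,\varepsilon/s^4$. Fix one of them.

*Step 2: small error gives a Fourier approximation.* Define

$$a_0(y)=\int(1-y^2-r^2)_+\,dr,\qquad a(y)=\int(1-y^2-r^2)_+\cos r\,dr.$$

Then $a_0/2\le a\le a_0$, and both functions vanish outside the interior of $I$. The density of $x_1$ on $I$ is at least $c/s$, so $Pa\ge c/s^4$. For every $\omega$,

$$\int\varphi_{\omega,b}\,db=a_0(y),\qquad\int\varphi_{\omega,b}\,e^{\mathrm ib}\,db=a(y)e^{\mathrm i\langle\omega,x'\rangle}.\tag{3}$$

For $\omega=0$ only $|b|\le1$ contributes. Thus $|(\nu-P)a_0|\le2e_I$.

For general $\omega$, let

$$R=1+\|\omega\|\sqrt{2\ln(1/\varepsilon)},\qquad T=\int_{|b|>R}\varphi_{\omega,b}\,db.$$

We have $0\le T\le a_0$, and $T$ vanishes unless $|\langle\omega,x'\rangle|>R-1$. Under $P$, the vector $x'$ is standard Gaussian and independent of $y$. So $PT\le\varepsilon Pa_0$. The first identity in (3) gives $\nu T\le PT+(2+2R)e_I$. The second then gives

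$$\big|(\nu-P)\big[a\,e^{\mathrm i\langle\omega,x'\rangle}\big]\big|\le2Re_I+\nu T+PT\le6Re_I+4\varepsilon Pa\le C\varepsilon R\,Pa.$$

Let $\rho$ be the image of the measure $a\nu/Pa$ under $x\mapsto x'$. Since $P[a\,e^{\mathrm i\langle\omega,x'\rangle}]=e^{-\|\omega\|^2/2}Pa$, the measure $\rho$ satisfies the hypothesis of Lemma 12 with

$$D=d-1,\qquad\eta=C\varepsilon\sqrt{\ln(1/\varepsilon)}.$$

The condition $D\ge4\ell$ follows from $d\ge5\ln(1/\varepsilon)$ when $\varepsilon_0$ is small.

The interior of $I$ therefore contains at least $cd/(\varepsilon^2\ln^3(1/\varepsilon))$ points of $\mathcal C$. Summing over the $s^4/2$ cells proves the theorem. ∎

## Appendix C. Reduction from Continuous Learning with Errors

This appendix proves Theorem 5. All limits are as $d\to\infty$.

### C.1 The Hard Mixture

Let $N=\min\{n,(d\lambda\varepsilon)^{-2}\}$ and set

$$\beta^2=2d\lambda^2,\qquad\zeta=\min\{\ln d,\sqrt{N/m}\},\qquad p=\zeta\max\{d\beta^2,1/n\}.$$

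Then $\beta^2\le2d^{-3}$, $\zeta\to\infty$ and $p\to0$. Since $m=o(n)$ and $pm\varepsilon^2\le2\zeta m/N\to0$, we also have

$$np\to\infty,\qquad d=o(p/\beta^2),\qquad pm=o\big(\min\{np,\varepsilon^{-2}\}\big).\tag{4}$$

For a unit vector $u$, let $t(x)=\sqrt d\,\langle u,x\rangle$ and $J=\lfloor d/3\rfloor$. Let $H_u$ have density proportional to

$$e^{-\|x\|^2/2}\sum_{|j|\le J}e^{-(t(x)-j)^2/(2\beta^2)}.\tag{5}$$

Completing the square shows that $H_u$ is a mixture of $2J+1$ Gaussians. They share the precision matrix $I+d\beta^{-2}uu^T$, and their weights are proportional to $e^{-j^2/(2(d+\beta^2))}$. The data are drawn from

$$P_u=(1-p)H_u+p\,\mathcal N(0,I),$$

with $u$ uniform on the sphere.

Both mixtures have at most $d$ components, and all covariance eigenvalues lie in $[\lambda^2,1]$. Scaling space by $\lambda^{-1/2}$ places them in $\mathfrak C_\lambda$. Scaling data and queries together leaves all costs unchanged, so we work in the unscaled coordinates.

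The cost function of the query $H_u$ is

$$f(x)=\tfrac12\|x\|^2+c_d-\ln\sum_{|j|\le J}e^{-(t(x)-j)^2/(2\beta^2)},$$

where $c_d=\ln\sum_{|j|\le J}e^{-j^2/(2(d+\beta^2))}=\frac12\ln d+O(1)$. Define the periodic function

$$\psi(z)=-\ln\sum_{j\in\mathbb Z}e^{-(z-j)^2/(2\beta^2)}.$$

For small $\beta$ the two integers nearest to $z$ dominate this sum and its derivative, which gives

$$|\psi'|\le\beta^{-2},\qquad-\ln3\le\psi(z)-\frac{\operatorname{dist}(z,\mathbb Z)^2}{2\beta^2}\le0.\tag{6}$$

### C.2 The Distinguisher

Fix a polynomial-time coreset algorithm. Choose a constant $b$ such that $\beta_0=d^{-b}\le\varepsilon\beta^2/d$, and let

$$\vartheta(z)=\frac12\sum_{j\in\mathbb Z}\exp\Big(-\frac{(z-j)^2}{2(\beta^2-\beta_0^2)}\Big)\le1.$$

Given access to CLWE samples or to null samples, the distinguisher does the following.

1. Mark each index $i\in[n]$ independently as *rare* with probability $p$, and as *ordinary* otherwise.
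2. For a rare index, take a fresh sample $(x_i,z_i)$. For an ordinary index, draw samples, keeping each with probability $\vartheta(z)$, and let $(x_i,z_i)$ be the first one kept.
3. Run the coreset algorithm on $x_1,\dots,x_n$. Let $\gamma_i\ge0$ be the weights it returns, with $\gamma_i=0$ for omitted points.
4. Compute $\tilde f_i=\frac12\|x_i\|^2+c_d+\psi(z_i)$. Accept if at most $m$ weights are nonzero, $\sum_i\gamma_i\le2n$, and

$$\Big|\sum_i(\gamma_i-1)\tilde f_i\Big|\le2\varepsilon\sum_i\tilde f_i.\tag{7}$$

For both kinds of input, a trial in step 2 succeeds with probability $\Omega(\beta)$. Aborting after $\lceil d/\beta\rceil$ failed trials for one index changes the acceptance probability by $o(1)$ and makes the running time polynomial.

**Lemma 14** *On CLWE samples, the acceptance probability is at least the success probability of the coreset algorithm on $P_u$, averaged over $u$, minus $o(1)$.*

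**Proof** An ordinary point has density proportional to $e^{-\|x\|^2/2}\,\mathbb E_\xi\vartheta(t(x)+\beta_0\xi)$. By Gaussian convolution, this is (5) with the sum extended to all integers. The extra components have total weight $e^{-\Omega(d)}$. Hence the input in step 3 is within total variation distance $o(1)$ of $n$ independent draws from $P_u$.

With probability $1-o(1)$, all samples drawn satisfy $|\xi|\le\sqrt d$ and $|t(x)|\le J-1$. On this event, extending the sum in $f$ to all integers changes it by $e^{-\Omega(1/\beta^2)}$. By (6),

$$|\tilde f_i-f(x_i)|\le\beta_0\sqrt d/\beta^2+e^{-\Omega(1/\beta^2)}=o(\varepsilon).$$

Since $f\ge c_d-\ln3\ge1$, this is also a relative error of $o(\varepsilon)$. The coreset inequality for the query $H_u$ therefore implies (7). Finally, the coreset inequality for a single Gaussian whose mean tends to infinity implies $\sum_i\gamma_i\le(1+\varepsilon)n$. ∎

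**Lemma 15** *On null samples, the acceptance probability is $o(1)$.*

**Proof** The points $x_i$ are now independent of the marks and of the $z_i$. With probability $1-o(1)$ they all satisfy $\|x_i\|^2\le2d$. Fix such points and the coins of the coreset algorithm, which fixes the weights. We may assume that at most $m$ weights are nonzero and that they sum to at most $2n$. All estimates below are uniform over these choices.

For a rare index, $z_i$ is uniform modulo 1. For an ordinary index, it is $\mathcal N(0,\beta^2-\beta_0^2)$ modulo 1. Let $S$ be the set of rare indices with $\gamma_i>0$. With probability $1-o(1)$, the following three statements hold.

* (a) Ordinary indices have $0\le\tilde f_i\le2d$, and rare indices have $0\le\tilde f_i\le2d+1/(8\beta^2)$. This follows from (6) and Gaussian tails.
* (b) $\sum_i\tilde f_i=(1+o(1))\,np/(24\beta^2)$. This follows from (4), (6) and Chebyshev's inequality, since $\mathbb E\operatorname{dist}(z,\mathbb Z)^2=1/12$ for uniform $z$.
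* (c) $|S|=o(\min\{np,\varepsilon^{-2}\})$. This follows from $\mathbb E|S|\le pm$, (4) and Markov's inequality.

Suppose that (a)–(c) and (7) all hold. As $\varepsilon\le1/4$,

$$4nd+\frac1{8\beta^2}\sum_{i\in S}\gamma_i\ \ge\ \sum_i\gamma_i\tilde f_i\ \ge\ \frac12\sum_i\tilde f_i.$$

By (b) and (4), $\sum_{i\in S}\gamma_i\ge(1/6-o(1))np$. By (c), $\sum_{i\in S}(\gamma_i-1)\ge np/7$. In particular $S$ is nonempty. Cauchy–Schwarz and (c) now give

$$V:=\Big(\sum_{i\in S}(\gamma_i-1)^2\Big)^{1/2}\ge\frac{np}{7\sqrt{|S|}}\ge\Lambda\,\varepsilon np$$

for a deterministic sequence $\Lambda\to\infty$. Combining this with (7) and (b), we find that

$$V>0\qquad\text{and}\qquad\frac{\beta^2}V\Big|\sum_i(\gamma_i-1)\tilde f_i\Big|\le\frac1\Lambda.\tag{8}$$

It remains to show that the event (8) has probability $o(1)$. Condition on the marks and on $z_i$ for $i\notin S$, but not on (a)–(c). This fixes $V$, and we may assume $V>0$. Then (8) confines the sum

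$$\sum_{i\in S}\alpha_iU_i,\qquad\alpha_i=\frac{\gamma_i-1}V,\qquad U_i=\beta^2\psi(z_i),$$

to a fixed interval of length $2/\Lambda$. Here $\sum_i\alpha_i^2=1$, and the $z_i$ with $i\in S$ are independent and uniform. By (6), $U_i=\frac12\operatorname{dist}(z_i,\mathbb Z)^2+O(\beta^2)$. So the $U_i$ are bounded and have variance at least $c$.

If all $|\alpha_i|\le\Lambda^{-1/3}$, the Berry–Esseen theorem bounds the probability by

$$C\Big(\Lambda^{-1}+\sum_i|\alpha_i|^3\Big)\le C\Lambda^{-1/3}.$$

Otherwise, pick an index with $|\alpha_i|>\Lambda^{-1/3}$ and condition on the other variables. Then $\operatorname{dist}(z_i,\mathbb Z)^2$ must lie in a fixed interval of length $O(\Lambda^{-2/3}+\beta^2)$. This has probability $O(\Lambda^{-1/3}+\beta)$. Both bounds are $o(1)$. ∎

**Proof of Theorem 5** By Assumption 2, the acceptance probabilities on CLWE samples and on null samples differ by $o(1)$. Lemmas 14 and 15 then show that the coreset algorithm succeeds with probability $o(1)$. ∎
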